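\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\begin{frontmatter}
\title{A short proof of the convergence rate of quantile regression with
generalized multiquadric loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Quantile regression can be smoothed by replacing the check loss with the
generalized multiquadric (GMQ) function, a hyperbola with shape parameter $c$.
The main theorem of Gao, Zheng and Zhu states that the resulting estimator has
error $O_p(n^{-1/2}+c^2|\ln c|)$. We give a short, self-contained proof under
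the same assumptions. It evaluates the gradient of the empirical risk at $2p$
nonrandom points, where $p$ is the number of covariates. Markov's inequality
controls these gradients, and the corresponding tangent planes confine the
minimizer. The proof uses no sample Hessian, no preliminary consistency result
and no uniform convergence, and it requires no relation between $c$ and $n$.
\end{abstract}
\end{frontmatter}

\section{Introduction}
Quantile regression goes back to Koenker and Bassett \cite{KB}. For a response
$Y\in\R$, covariates $X\in\R^p$ and a fixed level $\tau\in(0,1)$, its linear
model is
\begin{equation}\label{model}
Q_{Y|X}(\tau)=X^T\beta^*.
\end{equation}
Given independent copies $(X_i,Y_i)_{i=1}^n$ of $(X,Y)$, one estimates
$\beta^*$ by minimizing the average of the check loss
$\rho_\tau(t)=t(\tau-\mathbb{I}(t<0))$ over the residuals.

The corner of $\rho_\tau$ has prompted several smooth substitutes. Horowitz
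\cite{Ho} smoothed the indicator. Fernandes et al.\ \cite{FGH} convolved the
loss with a kernel and analyzed the estimator through uniform concentration of
the sample Hessian. He et al.\ \cite{HPTZ} allowed a growing dimension by
proving local strong convexity of the empirical risk. Starting from Hardy's
multiquadric \cite{Ha}, Gao, Zheng and Zhu \cite{GZZ} proposed the GMQ loss
\begin{equation}\label{gmq}
\rho_{\tau,c}(t)=\frac{(2\tau-1)t+\sqrt{c^2+t^2}}{2},\qquad c\ge0,
\end{equation}
and the estimator
\begin{equation}\label{est}
\hat\beta_c\in\operatorname*{argmin}_{\beta\in\R^p}R_{n,c}(\beta),\qquad
R_{n,c}(\beta)=\frac1n\sum_{i=1}^n\rho_{\tau,c}(Y_i-X_i^T\beta).
\end{equation}
Their main result \cite[Theorem 2.1]{GZZ} is that, for small $c$,
\begin{equation}\label{rate}
\|\hat\beta_c-\beta^*\|=O_p\big(n^{-1/2}+c^2|\ln c|\big).
\end{equation}

The argument in \cite{GZZ} passes through the minimizer $\beta_c$ of the
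smoothed population risk, and it leaves two steps open. For
$\beta_c-\beta^*$, it bounds the difference of the two risks by
$O(c^2|\ln c|)$, which by itself controls the minimizers only to the square
root of that order. For $\hat\beta_c-\beta_c$, it takes as given both
consistency and a bound on the inverse of an integrated sample Hessian. The
theorems of \cite{FGH} do not supply these steps directly, since they require
a kernel with finite second moment and a bandwidth much larger than
$(\ln n/n)^{1/3}$. As Huang et al.\ \cite{HWWYS} point out, the kernel behind
\eqref{gmq} is a rescaled $t_2$ density, whose variance is infinite.

The simplest earlier route to \eqref{rate} that we know is to adapt the
convexity method of Pollard \cite{Po} and Hjort and Pollard \cite{HP}; see
Niemiro \cite{Ni} for related arguments with subgradients. That method has
three steps. A mean and variance calculation gives pointwise convergence of
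the rescaled risk. The convexity lemma, proved by a fine grid or by diagonal
subsequences, makes the convergence uniform on compact sets. An argmin lemma
then transfers it to the minimizers.

We keep the mean and variance calculation and replace the other two steps by
one tangent inequality. A minimizer of a convex function cannot lie on the
uphill side of any point. So it suffices to find $2p$ points near $\beta^*$ at
which the gradients point roughly along the $2p$ signed coordinate directions.
For $p=1$ this is the familiar test of the sign of the derivative on either
side of the target (see, e.g., Ferger \cite{Fe}), and confining a minimizer by
tangent planes is the idea of Kelley's cutting-plane method \cite{Ke}. The
scalar bias estimate that we need is, up to constants, the one obtained for
phase retrieval in \cite[Proposition 5]{HWWYS}. Our contribution is the
reduction to $2p$ fixed points in Lemma \ref{lem:loc} and the resulting proof
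of \eqref{rate}, which relies on none of the results cited above.

Section 2 states three lemmas and deduces \eqref{rate} from them. It ends with
a supplementary result on $\beta_c$. Section 3 concludes, and the appendix
contains the remaining proofs.

\section{Main results}
\subsection{Generalized multiquadric function}
The function $\rho_{\tau,c}$ is convex, $\rho_{\tau,0}=\rho_\tau$, and
\begin{equation}\label{sandwich}
\rho_\tau\le\rho_{\tau,c}\le\rho_\tau+c/2.
\end{equation}
Define
\[
K_c(t)=\frac12+\frac{t}{2\sqrt{c^2+t^2}}\quad(c>0),\qquad
K_0(t)=\mathbb{I}(t\ge0).
\]
Then $0\le K_c\le1$, and
\begin{equation}\label{grad}
g_{n,c}(\beta)=\frac1n\sum_{i=1}^nX_i\{K_c(X_i^T\beta-Y_i)-\tau\}
\end{equation}
is the gradient of $R_{n,c}$ when $c>0$ and a subgradient when $c=0$. The
effect of smoothing on its mean is measured by
\[
b(c)=c^2(1+|\ln c|),\qquad b(0)=0.
\]

\begin{lemma}[cf.\ {\cite[Proposition 5]{HWWYS}}]\label{lem:bias}
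Let $W$ have distribution function $F$ and an $L$-Lipschitz density $f$. Then,
for all $t\in\R$ and $c\ge0$,
\[
|\E K_c(t-W)-F(t)|\le(1+L)\,b(c).
\]
\end{lemma}
The proof is in the appendix.

\subsection{Linear quantile regression with the GMQ loss}
We use the assumptions of \cite{GZZ}. As in their formula for the population
Hessian, $f(\cdot|x)$ denotes the conditional density of $Y$ given $X=x$.
Norms are Euclidean for vectors and spectral for matrices, and $\hat\beta_c$
is any measurable choice of minimizer in \eqref{est}.

\begin{assumption}\label{as:X}
$\|X\|\le M$ for a constant $M$, and $\E[XX^T]$ is nonsingular.
\end{assumption}
\begin{assumption}\label{as:f}
$f(y|x)$ is positive and bounded, and it has a continuous derivative in $y$
with $|f'(y|x)|\le L$ for a constant $L$.
\end{assumption}

Put $D=\E[XX^Tf(X^T\beta^*|X)]$. This matrix is positive definite, because
$f>0$ and $\Prob(X^Tu\ne0)>0$ for every $u\ne0$. The next lemma is the mean
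and variance calculation at a single point.

\begin{lemma}\label{lem:point}
Under Assumptions \ref{as:X} and \ref{as:f}, let $B=(1+L)(M+M^3)$. For all
$n\ge1$, $c\ge0$ and each fixed $u\in\R^p$,
\[
\E\|g_{n,c}(\beta^*+u)-Du\|\le B\big(n^{-1/2}+b(c)+\|u\|^2\big).
\]
\end{lemma}

A pointwise bound of this kind already locates the minimizer.

\begin{lemma}\label{lem:loc}
Let $G:\R^p\to\R$ be a random convex function with a subgradient $g(u)$ at
each $u$. Let $D$ be a nonrandom symmetric matrix with all eigenvalues at
least $\lambda>0$. Suppose that, for some constants $B,\delta\ge0$ and each
fixed $u$,
\begin{equation}\label{hyp}
\E\|g(u)-Du\|\le B(\delta+\|u\|^2).
\end{equation}
Put $C=4p^{3/2}(1+B)(1+\lambda^{-2})$. Then for every $r>0$, with probability
at least $1-C(\delta/r+r)$, the function $G$ attains its minimum and
\begin{equation}\label{growth}
\|u\|\le C\Big(r+\frac{G(u)-\min G}{r}\Big)\qquad\text{for all }u\in\R^p.
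\end{equation}
\end{lemma}

Both lemmas are proved in the appendix. Together they give the main theorem.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:X} and \ref{as:f}, for every nonrandom sequence
$c=c_n\ge0$,
\[
\|\hat\beta_c-\beta^*\|=O_p\big(n^{-1/2}+b(c)\big).
\]
In particular, \eqref{rate} holds when $c\to0$ at any speed, and more
generally whenever $c$ stays away from $1$.
\end{theorem}

\begin{proof}
Put $\delta=n^{-1/2}+b(c)$ and fix $\eta\in(0,1)$. By Lemma \ref{lem:point},
Lemma \ref{lem:loc} applies to $G(u)=R_{n,c}(\beta^*+u)$, with $C$ independent
of $n$ and $c$. Taking $r=\delta/\eta$ gives
\begin{equation}\label{small}
\Prob\big(\|\hat\beta_c-\beta^*\|>C\delta/\eta\big)\le2C\eta
\qquad\text{if }\delta\le\eta^2.
\end{equation}
Since $\eta$ is arbitrary, this proves the theorem when $c\to0$.

To cover all other sequences, suppose $\delta>\eta^2$ and $n\ge\eta^{-4}$. By
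\eqref{sandwich}, $R_{n,0}(\hat\beta_c)\le\min R_{n,0}+c/2$. Apply the two
lemmas to the unsmoothed risk $R_{n,0}$, with $r=\eta$. With probability at
least $1-2C\eta$,
\[
\|\hat\beta_c-\beta^*\|\le C\Big(\eta+\frac{c}{2\eta}\Big)
\le\frac{2C\delta}{\eta^2},
\]
because $\eta$ and $c$ are both at most $\sqrt\delta\le\delta/\eta$. Together
with \eqref{small}, this completes the proof.
\end{proof}

\begin{remark}
The value $c=1$ must be excluded from \eqref{rate}, because $\ln c$ vanishes
there and the bias need not. For example, take $X=1$, $Y\sim N(0,1)$ and
$\tau>1/2$. Identity \eqref{odd} below gives $\E K_1(\beta^*-Y)<\tau$, so
$\hat\beta_1$ is inconsistent.
\end{remark}

The proof above never mentions $\beta_c$. For completeness, we also recover
the two intermediate estimates of \cite[Lemmas 2.2 and 2.3]{GZZ}, and the
Bahadur--Kiefer representation stated there without proof as Theorem 2.2. Let
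$\beta_c$ minimize
\[
R_c(\beta)=\E[\rho_{\tau,c}(Y-X^T\beta)-\rho_{\tau,c}(Y)],
\]
where the subtraction avoids a moment condition on $Y$. Write
$D_c=\nabla^2R_c(\beta_c)$ and $S_{n,c}=g_{n,c}(\beta_c)$.

\begin{theorem}\label{thm:extra}
Under Assumptions \ref{as:X} and \ref{as:f}, there is $c_0\in(0,1)$ such that
$\beta_c$ exists and is unique for $0<c\le c_0$. For every nonrandom sequence
$c=c_n\in(0,c_0]$,
\begin{gather}
\|\beta_c-\beta^*\|=O(c^2|\ln c|),\qquad
\|\hat\beta_c-\beta_c\|=O_p(n^{-1/2}),\label{parts}\\
\sqrt n(\hat\beta_c-\beta_c)=-\sqrt nD_c^{-1}S_{n,c}
+O_p\big((nc)^{-1/2}\big).\label{bahadur}
\end{gather}
\end{theorem}

The proof is in the appendix. The remainder in \eqref{bahadur} is smaller than
the one in \cite{GZZ} by a factor $\sqrt{\ln n}$. It has the same order as the
corresponding term for convolution smoothing in \cite{HPTZ}.

\section{Conclusion}
The rate of the GMQ estimator follows from one scalar integral, the variance
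of a sample mean and the tangent inequality at $2p$ points. No curvature of
the empirical risk is used, so the proof is unchanged for arbitrarily small
$c$, including ordinary quantile regression at $c=0$. As in the theorem of
\cite{GZZ}, the dimension is fixed; our constants are not designed for growing
$p$. We have not addressed the covariance expansion or the optimal choice of
$c$, which \cite{GZZ} also states without proof.

\appendix
\section{Proofs of the lemmas and of Theorem \ref{thm:extra}}

\begin{proof}[\bfseries Proof of Lemma \ref{lem:bias}]
The case $c=0$ is trivial. For $c>0$, the function $K_c-K_0$ is odd away from
zero, so
\begin{equation}\label{odd}
\E K_c(t-W)-F(t)=\int_0^\infty K_c(-s)\{f(t+s)-f(t-s)\}\dd s.
\end{equation}
With $a=s/\sqrt{c^2+s^2}\in[0,1]$ we have
$2K_c(-s)=1-a\le1-a^2=c^2/(c^2+s^2)$. Use the Lipschitz bound for $s\le1$ and
$\int f=1$ for $s>1$. The absolute value of \eqref{odd} is then at most
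\[
\int_0^1\frac{Lc^2s}{c^2+s^2}\dd s+\frac{c^2}{2}
=\frac{c^2}{2}\{L\ln(1+c^{-2})+1\}\le(1+L)\,b(c).\qedhere
\]
\end{proof}

\begin{proof}[\bfseries Proof of Lemma \ref{lem:point}]
By \eqref{model}, the conditional distribution function of $Y$ equals $\tau$
at $X^T\beta^*$. Expand it to first order there, and apply Lemma
\ref{lem:bias} conditionally on $X$. This gives
\[
\big|\E[K_c(X^T(\beta^*+u)-Y)\mid X]-\tau-f(X^T\beta^*|X)X^Tu\big|
\le(1+L)b(c)+\tfrac L2(X^Tu)^2.
\]
Multiplying by $X$ and taking expectations, we obtain
\begin{equation}\label{mean}
\|\E g_{n,c}(\beta^*+u)-Du\|\le B\big(b(c)+\|u\|^2\big).
\end{equation}
The summands in \eqref{grad} are independent and have norm at most $M$, so for
each fixed $\beta$,
\begin{equation}\label{var}
\E\|g_{n,c}(\beta)-\E g_{n,c}(\beta)\|^2\le M^2/n.
\end{equation}
The lemma follows by the triangle and Cauchy--Schwarz inequalities.
\end{proof}

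\begin{proof}[\bfseries Proof of Lemma \ref{lem:loc}]
For each of the $2p$ signed coordinate vectors $e$, put $v_e=rD^{-1}e$. Then
$Dv_e=re$ and $\|v_e\|\le r/\lambda$. By \eqref{hyp} and Markov's inequality,
the event
\begin{equation}\label{event}
\|g(v_e)-re\|\le\frac{r}{2\sqrt p}\qquad\text{for all }e
\end{equation}
fails with probability at most
$4p^{3/2}B(\delta/r+r/\lambda^2)\le C(\delta/r+r)$.

Assume \eqref{event}. Given $u$, choose $e$ with
$e^Tu=\max_j|u_j|\ge\|u\|/\sqrt p$. Then $g(v_e)^Tu\ge r\|u\|/(2\sqrt p)$ and
$\|g(v_e)\|\le2r$. The tangent inequality at $v_e$ therefore gives
\[
G(u)-G(v_e)\ \ge\ g(v_e)^T(u-v_e)\ \ge\
\frac{r\|u\|}{2\sqrt p}-\frac{2r^2}{\lambda}.
\]
There are only finitely many $v_e$, so the continuous function $G$ tends to
infinity with $\|u\|$ and attains its minimum. Since $G(v_e)\ge\min G$,
rearranging the last display gives \eqref{growth}.
\end{proof}

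The proof of Theorem \ref{thm:main} is now complete. What follows is needed
only for the supplementary result.

\begin{proof}[\bfseries Proof of Theorem \ref{thm:extra}]
\emph{Smoothing bias.} For $c>0$, both $K_c$ and $k_c=K_c'$ are bounded, so we
may differentiate $R_c$ twice under the expectation. In particular
$\nabla R_c=\E g_{n,c}$. By \eqref{mean}, Lemma \ref{lem:loc} applies to the
nonrandom function $R_c(\beta^*+\cdot)$, with $\delta=b(c)$ and $r=2Cb(c)$.
For small $c$ its conclusion has positive probability, and so it holds. Hence
$\beta_c$ exists and $\|\beta_c-\beta^*\|\le2C^2b(c)$.

\emph{Empirical error.} The density $k_1(z)=\frac12(1+z^2)^{-3/2}$ satisfies
$\int|z|k_1(z)\dd z=1$, and
\[
\nabla^2R_c(\beta)=\E\Big[XX^T\int f(X^T\beta-cz|X)\,k_1(z)\dd z\Big].
\]
This matrix is positive definite, is $LM^3$-Lipschitz in $\beta$, and is
within $LM^2c$ of $D$ at $\beta^*$. Thus $\beta_c$ is unique, $D_c\to D$ as
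$c\to0$, and
\begin{equation}\label{taylor}
\|\nabla R_c(\beta_c+u)-D_cu\|\le B\|u\|^2.
\end{equation}
Choose $c_0$ so small that the preceding conclusions hold and $D_c\succeq D/2$
for $c\le c_0$. By \eqref{var} and \eqref{taylor}, Lemma \ref{lem:loc} applies
to $R_{n,c}(\beta_c+\cdot)$, with the matrix $D_c$ and $\delta=n^{-1/2}$.
Taking $r=\delta/\eta$, as in \eqref{small}, completes the proof of
\eqref{parts}.

\emph{Bahadur--Kiefer representation.} Put $\hat u=\hat\beta_c-\beta_c$. It
suffices to show that $D_c\hat u+S_{n,c}=O_p(n^{-1}c^{-1/2})$. For indices
with $nc\le1$ this follows from \eqref{parts} and \eqref{var}, since
$\E S_{n,c}=0$. So assume $nc>1$, and let
$\nu(u)=g_{n,c}(\beta_c+u)-\nabla R_c(\beta_c+u)$. From
$g_{n,c}(\hat\beta_c)=0$, \eqref{taylor} and \eqref{parts},
\begin{equation}\label{rem}
D_c\hat u+S_{n,c}=\nu(0)-\nu(\hat u)+O_p(n^{-1}).
\end{equation}

Let $q=p+1$. We use two classical inequalities, whose constants $C_p$ depend
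only on $p$. Rosenthal's inequality \cite{Ro} states that the average
$\bar\xi$ of $n$ independent copies of a real variable $\xi$ satisfies
\[
\E|\bar\xi-\E\xi|^q\le C_p\big\{(\E\xi^2/n)^{q/2}+n^{1-q}\E|\xi|^q\big\}.
\]
Morrey's inequality \cite[Section 5.6.2]{Ev} states that every $C^1$ map
$\nu:\R^p\to\R^p$ satisfies, for $s>0$,
\[
\sup_{\|u\|\le s}\|\nu(u)-\nu(0)\|^q
\le C_p\,s^{q-p}\int_{\|u\|\le2s}\|\nabla\nu(u)\|^q\dd u.
\]
Each entry of $\nabla\nu(u)$ is a centered average of copies of a variable
$\xi$ with $|\xi|\le M^2k_c(X^T(\beta_c+u)-Y)$. Since $k_c\le1/c$ and
$\int k_c=1$, we have $\E|\xi|^m\le M^{2m}c^{1-m}\sup f$ for $m\ge1$. As
$nc>1$ and $q\ge2$, Rosenthal's inequality gives
$\E\|\nabla\nu(u)\|^q=O((nc)^{-q/2})$, uniformly in $u$. Morrey's inequality
and Fubini's theorem then give, for each fixed $A>0$,
\[
\sup_{\|u\|\le An^{-1/2}}\|\nu(u)-\nu(0)\|=O_p(n^{-1}c^{-1/2}).
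\]
Since $\hat u=O_p(n^{-1/2})$ and $c<1$, the right side of \eqref{rem} is
$O_p(n^{-1}c^{-1/2})$, as required.
\end{proof}

\end{document}
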